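# One More Link Can Cancel Almost All the Gain: A Braess Paradox for Self-Interested Agents in Multi-agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$ agents who face the same stochastic bandit with a unique optimal option. Each agent starts by sampling every option once and sees the samples of its neighbors in an undirected network. Suppose all agents use the natural extension of UCB (sub-Gaussian rewards), or all use Thompson sampling (Gaussian rewards). For every $\eta>0$ we construct large connected networks with degrees of order $m$ in which sharing divides the group regret by order $m$. Adding **one link** raises the regret back to at least $1-\eta$ times its value with no communication. This is a change in the coefficient of $\log T$, for horizon $T$, and its order is the largest possible. The degree can be linear in $K$ or as small as $O(\log^3 K)$.

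The effect is not specific to these algorithms. It holds for any policies that, with small error, collect a logarithmic number of observations of each suboptimal option and stop sampling it within a factor $4/3$ of that number. For a larger constant factor, a constant number of links suffices.

We also characterize the graph-aware protocols that escape, among those in which each agent samples asymptotically only what it needs. Links never increase the leading coefficient of regret if and only if that coefficient takes its worst possible value, set by the independence number, on every network.

## 1 Introduction

Networks of learners are built on the expectation that shared experience saves exploration. In the multi-agent bandit problem, the simplest way to use shared experience is to pool it. Each agent runs a single-agent rule, such as the Upper Confidence Bound (UCB) rule [3], on all the samples it sees.

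The paper [2] asks whether more sharing is always at least as good for such agents, and argues that it is not. Its evidence concerns sharing rewards of the optimal option. It consists of simulations and of two regret upper bounds that differ by a term independent of the horizon. This leaves open both the size of the harm and its cause.

*How much can more communication hurt, and can a better learning rule prevent it?*

We show that one link can remove almost the whole benefit of communication. The proof uses only two properties of an agent who minimizes its own regret. The agent must hold about $c\log t$ observations of each suboptimal option at time $t$, and it stops sampling that option once it has enough.

These properties create a race. An agent with few neighbors starts with few observations, so it must resume exploring early. Its samples then keep its better-connected neighbors from exploring. Those neighbors produce no data, so *their* neighbors must explore for themselves. One link can reverse the first step of this chain and thereby every later step.

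**Related work** The paper [8] analyzes UCB with neighbor sharing and introduces non-altruistic, individually consistent policies. Our policy classes are variants of that class. It also shows that such policies gain little from communication on large stars, but it does not exhibit a network that is improved by deleting links. The upper bounds in [8, 11] scale with the independence number or the clique covering number. Neither quantity can increase when links are added.

Several works report that communication can hurt. The paper [11] observes experimentally that regret need not be monotone in link reliability. The paper [10] gives an example in which extra communication rounds increase regret under an intermittent schedule. The paper [12] finds in simulations that sparser networks of myopic learners identify the better option more reliably. Free riding on the exploration of others is studied in [7].

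The closest conceptual antecedent is the static public goods game of [5]. Its specialized equilibria are the maximal independent sets, and a new link can reduce welfare, as in Braess's traffic paradox [4]. That game has many equilibria and does not determine which one learners reach. We force the outcome for a whole class of policies at once. To do so we borrow the idea that greedy independent sets can evaluate Boolean circuits [6]. To our knowledge, no earlier result shows that a link can multiply the $\log T$ coefficient of UCB or Thompson sampling by an unbounded factor.

**Key contributions**

- We construct networks in which a few optional links switch the group between an order-optimal speed-up and almost no speed-up, according to any prescribed Boolean function. The same networks work for all policies that are self-interested, with given slack and small error, in the sense of Definition 3 (Theorem 1).
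- For UCB and Gaussian Thompson sampling, one link multiplies regret by the order of the maximum degree, which is best possible. This includes a factor $\Theta(K)$, and networks of polylogarithmic degree (Corollary 1).
- For Gaussian rewards, an unbounded paradox follows from consistency together with a vanishing amount of unnecessary sampling (Corollary 2).
- For asymptotically self-interested protocols that may know the graph, we determine the worst harm from added links up to the slack factor, and exactly when the slack is one (Theorem 2).

## 2 Mathematical Formulation

There are $N\ge2$ options and $K$ agents. Rewards of option $i$ are sub-Gaussian with mean $\mu_i$ and known variance proxy $\sigma_i^2>0$. The agents are the vertices of an undirected graph $G$. After each round, every agent sees the option and reward of each neighbor. Samples are not relayed further.

**Assumption 1** *The optimal option $i^*$ is unique. All rewards are drawn independently, and agents randomize independently.*

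**Assumption 2** *In rounds $1,\dots,N$, each agent samples each option once.*

Let $\Delta_i=\mu_{i^*}-\mu_i$. Expressions that involve gaps or sampling rates range over $i\ne i^*$. Let $n_i^k(t)$ be the number of times agent $k$ has sampled option $i$ by time $t$. Let $N_i^k(t)$ be its number of observations of that option, its own included, and let $\widehat\mu_i^k(t)$ be their average. If $k$ has degree $d_k$, its *initial count* is $D_k=d_k+1=N_i^k(N)$. The group regret is
$$R_G(T)=\sum_{k=1}^K\sum_{i}\Delta_i\,n_i^k(T).$$

**Definition 1 (Natural Sampling Rules)** *In round $t+1>N$, a UCB agent samples an option maximizing*
$$Q_i^k(t)=\widehat\mu_i^k(t)+\sigma_i\sqrt{\frac{2(\xi+1)\log t}{N_i^k(t)}},$$
*where $\xi>1$, as in [2]. A Thompson sampling agent draws independent variables $\vartheta_i\sim\mathcal N(\widehat\mu_i^k(t),\sigma_i^2/N_i^k(t))$ and samples an option maximizing $\vartheta_i$.*

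To describe general policies we take the viewpoint of one agent and drop the superscript $k$.

**Definition 2 (Environment)** *An environment is a rule that gives the agent finitely many extra observations in each round. It chooses their options and sender labels from the past and from private randomness. Their rewards are fresh draws. It has size $m$ if it ensures $N_i(N)\ge m$ for all options.*

For agent $k$, the rest of a network is an environment of size $D_k$. Rewards that $k$ does not see count as private randomness of the environment.

**Definition 3 (Self-Interested Policy)** *Fix an instance, positive rates $c=(c_i)_{i\ne i^*}$ and a slack $r\ge1$. A sample of a suboptimal option $i$ in round $t+1>N$ is wasted if $N_i(t)>rc_i\log t$. A policy is $(c,r,\varepsilon)$-self-interested at size $m$ if both of the following hold in every environment of size $m$.*

1. *Caution: with probability at least $1-\varepsilon$, $N_i(t)\ge c_i\log t$ for all $t\ge N$ and $i\ne i^*$.*
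2. *Frugality: the expected total number of wasted samples is at most $\varepsilon$.*

Write $\rho(c)=\sum_i\Delta_ic_i$. Then $\rho(c)\log T$ is the cost of collecting the required observations alone.

For Gaussian rewards, let $U_\mu(t)$ be the supremum, over environments, of the agent's expected number of suboptimal samples in $t$ rounds. A policy is *consistent* if $U_\mu(t)=t^{o(1)}$ for every mean vector $\mu$ with a unique maximum.

## 3 Theoretical Results

A *switch* is a set of links absent from $G$. Given $\ell$ disjoint switches and $b\in\{0,1\}^\ell$, let $G_b$ be obtained by adding switch $j$ whenever $b_j=1$.

**Theorem 1 (A Few Links Control the Whole Network)** *Fix a function $f:\{0,1\}^\ell\to\{0,1\}$, $\eta\in(0,1)$ and $\lambda\ge1$. There is a constant $C=C(f,\eta,\lambda)$ with the following property. Let $r\ge1$, and let $h\ge1$ and $m\ge Ch$ be integers with $r^h\le\lambda$. Then there is a connected graph $G$ with $\ell$ switches such that:*

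- *$m^h\le K\le Cm^h$, and all degrees in every $G_b$ lie in $[m-1,Cm]$;*
- *each switch is a single link if $r\le4/3$, and has $\lceil r\rceil^2$ links otherwise.*

*Take any instance and any policies that are $(c,r,\varepsilon)$-self-interested at size $m$, with $\varepsilon\le1$. The policies may depend on the agent and on $G_b$. For all $T\ge N$ with $\min_ic_i\log T\ge Cm$,*
$$\mathbb E R_{G_b}(T)\le C\Big(\frac1m+h^2\varepsilon\Big)K\rho(c)\log T\qquad\text{if } f(b)=0,$$
$$\mathbb E R_{G_b}(T)\ge\big(1-\eta-Ch^2\varepsilon\big)K\rho(c)\log T\qquad\text{if } f(b)=1.$$

Appendix A contains the proof. The choice $f(b)=b$ gives one harmful switch. When $f$ is parity, adding the switches one by one makes the regret alternate between the two extremes.

**Remark 1** *Both extremes are optimal in order. Consider such policies on any graph with degrees in $[m-1,d]$. Each sample is seen by at most $d+1$ agents. After round $N$, each agent takes at most $rc_i\log T$ unwasted samples of option $i$. Hence*
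$$\frac{1-\varepsilon}{d+1}K\rho(c)\log T\le \mathbb ER_G(T)\le rK\rho(c)\log T+(1+\varepsilon)K\sum_i\Delta_i .$$
*For $\varepsilon\le1/2$ and large $T$, the regrets of two such graphs on $K$ agents therefore differ by a factor $O(rd)$.*

We next identify policies to which the theorem applies. Put $\xi=0$ for Thompson sampling, and define
$$c_i^\xi=\frac{2(\xi+1)\sigma_i^2}{\Delta_i^2},\qquad \bar c=\frac{2(\xi+1)\sigma_{\max}^2}{\Delta_{\min}^2}.$$
For Gaussian rewards, $c^0$ is the Lai–Robbins rate [9]. Let $H$ be the largest of $N$, $\xi$, and all the numbers $\sigma_i^{\pm1}$ and $\Delta_i^{\pm1}$.

**Proposition 1** *Let $\delta\in(0,1/2]$.*

1. *There are absolute constants $A,\gamma>0$ such that UCB, and Thompson sampling with Gaussian rewards, are $\big((1-\delta)c^\xi,\frac{1+\delta}{1-\delta},\varepsilon\big)$-self-interested at every size $m$, with*
$$\varepsilon=(H/\delta)^A\exp(-\gamma\delta^2m/\bar c).$$
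2. *For Gaussian rewards, every consistent policy satisfies caution at size $m$ with rates $(1-\delta)c^0$ and $\varepsilon=e^{-\Omega(m)}$ as $m\to\infty$.*

This is proved in Appendix B.

**Corollary 1 (One Link, for UCB and Thompson Sampling)** *Fix $\eta\in(0,1)$. There is $C=C(\eta)$ such that, for all integers $h\ge1$ and $m\ge Ch$, there are a connected graph $G$ and an absent link $e$ with the following properties. The graph has $m^h\le K\le Cm^h$ agents and degrees in $[m-1,Cm]$.*

*Suppose all agents use UCB with the same $\xi$, or rewards are Gaussian and all agents use Thompson sampling. If $m\ge Ch^2\bar c\log(mH)$, $T\ge N$ and $\min_ic_i^\xi\log T\ge Cm$, then*
$$\mathbb ER_G(T)\le\frac Cm\,K\rho(c^\xi)\log T,\qquad \mathbb ER_{G+e}(T)\ge(1-\eta)\,K\rho(c^\xi)\log T.$$
*With no links and a fixed instance, the expected group regret is $(1+o(1))K\rho(c^\xi)\log T$ as $T\to\infty$.*

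**Proof of Corollary 1** Take $\delta=\eta/(8h)$ and $r=(1+\delta)/(1-\delta)$. Then $r\le9/7$ and $r^h\le2$. For large $C$, the condition on $m$ and Proposition 1 give $\varepsilon\le m^{-3}$, so $h^2\varepsilon\le1/m$. Apply Theorem 1 with $f(b)=b$, $\lambda=2$, and $\eta/2$ in place of $\eta$. The last assertion follows from Lemmas 6 and 7 applied to an agent with no extra observations. ∎

**Remark 2** *Three parameter choices are useful.*

- *For a fixed instance, $h=1$ gives $\mathbb ER_G(T)=O(\log T)$ and $\mathbb ER_{G+e}(T)=\Theta(K\log T)$.*
- *For a fixed instance, $h=\lfloor m^{1/3}\rfloor$ gives degrees $O(\log^3K)$. Neither endpoint of the link is then adjacent to more than a vanishing fraction of the group.*
- *Take $h=1$, fixed $N$ and $\xi$, unit variances, and all gaps equal to a large constant times $\sqrt{\log m/m}$. The factor $\Theta(K)$ then appears at a horizon polynomial in $K$.*

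**Corollary 2 (General Consistent Policies)** *Fix a Gaussian instance and finitely many consistent policies. Suppose there is $r_0\ge1$ such that, in environments of size $m$, each policy takes in expectation at most $\omega(m)\to0$ suboptimal samples after round $N$ with $N_i(t)>r_0c_i^0\log t$.*

*For fixed $h$ and large $m$, there is a connected network with $K=\Theta(m^h)$ and degrees $\Theta(m)$ in which one switch multiplies expected group regret by*
$$\Omega\big(1/(m^{-1}+\omega(m))\big)$$
*for all large $T$, however the policies are assigned to agents. The switch is one link if $r_0<4/3$, and has at most $(r_0+2)^2$ links in general.*

**Proof of Corollary 2** Choose $\delta$ so that $r=r_0/(1-\delta)$ is at most $r_0+1$, and at most $4/3$ if $r_0<4/3$. By Proposition 1, Definition 3 holds with $c=(1-\delta)c^0$ and $\varepsilon=\omega(m)+e^{-\Omega(m)}$. Apply Theorem 1 with $f(b)=b$, $\eta=1/2$ and $\lambda=r^h$. ∎

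Agents who know the graph might try to avoid Theorem 1 by spending $o(\log T)$ extra samples to decide the race differently. Our second theorem allows this.

**Definition 4 (Asymptotically Self-Interested Protocol)** *A protocol assigns policies to the agents of every connected graph, with identical assignments on identical copies. The components of a disconnected graph run separately. The protocol is asymptotically $(c,r)$-self-interested if the following hold on every graph, for every agent $k$, option $i\ne i^*$ and $\delta>0$.*

1. *$\mathbb P\big(N_i^k(T)<(1-\delta)c_i\log T\big)\to0$.*
2. *The expected number of samples of $i$ that $k$ takes by time $T$ while holding more than $(1+\delta)rc_i\log T$ observations of it is $o(\log T)$.*

The rates of convergence may depend arbitrarily on the graph. Let $\alpha(G)$ be the independence number, and define
$$\kappa(G)=\limsup_{T\to\infty}\frac{\mathbb ER_G(T)}{\rho(c)\log T},\qquad \mathcal B=\sup_{G\subseteq G'}\frac{\kappa(G')}{\kappa(G)},$$
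where $G$ and $G'$ have the same agents. Thus $\mathcal B=1$ means that links never increase the leading coefficient.

**Theorem 2 (The Cost of Avoiding the Paradox)** *Every asymptotically $(c,r)$-self-interested protocol satisfies $1\le\kappa(G)\le r\alpha(G)$ for all $G$, and*
$$\sup_G\frac{\alpha(G)}{\kappa(G)}\le\mathcal B\le r\sup_G\frac{\alpha(G)}{\kappa(G)}.$$
*In particular, when $r=1$ we have $\mathcal B=1$ if and only if $\kappa(G)=\alpha(G)$ for every $G$. Such a protocol exists for the UCB rates $c^\xi$.*

The proof is in Appendix C. An upper bound of order $\alpha(G)\log T$ for UCB is known [8, 11]. The new statement is the converse: beating the independence number by some factor on one network forces a paradox of essentially that factor on another.

## 4 An Explicit Example

In place of simulations, we give a simple version of the construction. Agent $v$ is joined to two agents $w$. Both are joined to two agents $z$, and both of those are joined to $16m$ leaves. The optional link $e$ joins $v$ to a further agent $u$.

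A clique of $24m$ agents, the *pool*, supplies extra neighbors so that the initial counts are as shown below. The pool is divided into blocks of $m$ agents, and each block is joined to two *guards*.

| Agents | Number | Initial count in $G$ | Explore in $G$ | Explore in $G+e$ |
|---|---|---|---|---|
| $u$ | 1 | $m$ | yes | yes |
| $v$ | 1 | $6m$ | yes | no |
| $w$ | 2 | $12m$ | no | yes |
| $z$ | 2 | $17m$ | yes | no |
| leaves | $16m$ | $24m$ | no | yes |
| pool | $24m$ | at least $24m$ | no | no |
| guards | 48 | $m+1$ | yes | yes |

For a fixed instance, the last two columns hold for UCB and Thompson sampling with probability tending to one as $m\to\infty$. This follows from Lemmas 1 and 2 and the calculations in Lemma 3. Of the $40m+54$ agents, 52 keep exploring in $G$, whereas $16m+51$ keep exploring in $G+e$.

## 5 Discussion and Conclusion

The paper [2] suggested that harm from extra information is a fundamental drawback of natural extensions of UCB. Our results show that when the extra information comes from new links, the harm can be of the largest possible order. Replacing UCB by Thompson sampling does not remove it, because it follows from each agent exploring only as much as it needs. Among protocols with that property asymptotically, the only way to make links harmless is to accept the worst coefficient on every network.

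The results have limits. Theorem 1 uses the standard initial round and specially constructed networks, and it says nothing about typical networks. We do not analyze the optimal-option sharing rule of [2]. Two questions remain open: whether one link can have a comparable effect at a fixed degree as $K\to\infty$, and what the largest slack is for which a single link suffices.

## A Proof of Theorem 1

We first reduce the learning dynamics to a condition on initial counts. For an independent set $J$, let $\partial J$ be the set of its neighbors. Fix $a>0$. We say that $J$ *shields* agent $k$ if
$$D_k+\sum_{j\in J,\ j\sim k}(s-D_j-a)_+>rs\qquad\text{for all }s\ge0. \tag{1}$$
We call $J$ a *shielding set* if it shields every agent in $\partial J$.

**Lemma 1 (Shielding)** *Suppose all $D_k\ge m$ and all policies are $(c,r,\varepsilon)$-self-interested at size $m$. Let $J$ be a shielding set. With probability at least $1-|J|\varepsilon-|\partial J|\varepsilon/a$, both of the following hold.*

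1. *Every suboptimal sample taken after round $N$ by an agent in $\partial J$ is wasted.*
2. *$n_i^j(t)\ge c_i\log t-D_j-a$ for all $j\in J$, $i\ne i^*$ and $t\ge N$.*

**Proof of Lemma 1** By a union bound and Markov's inequality, with the stated probability every agent in $J$ satisfies the caution event, and the agents in $\partial J$ waste at most $a$ samples in total. Work on this event.

Fix $i\ne i^*$ and put $x_k(t)=n_i^k(t)-1$. Then
$$N_i^k(t)=D_k+x_k(t)+\sum_{j\sim k}x_j(t).$$
Suppose all samples of $i$ by $\partial J$ in rounds $N+1,\dots,t$ are wasted. This is vacuous for $t=N$. All neighbors of $j\in J$ lie in $\partial J$, so
$$c_i\log t\le N_i^j(t)\le D_j+x_j(t)+a.$$
Hence $x_j(t)\ge(c_i\log t-D_j-a)_+$. By (1), every $k\in\partial J$ has $N_i^k(t)>rc_i\log t$. Any sample of $i$ it takes in round $t+1$ is therefore wasted. Induction gives both claims. ∎

**Lemma 2** *If $k$ has at least $r$ neighbors $j\in J$ with $r(D_j+a)<D_k$, then $J$ shields $k$.*

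**Proof of Lemma 2** Let $s_0$ be the largest value of $D_j+a$ among these neighbors. The left side of (1) is at least $D_k+r(s-s_0)_+$, which exceeds $rs_0+r(s-s_0)_+\ge rs$. ∎

We now build the network. Put $q=\max\{2,\lceil r\rceil\}\le\lambda+1$ and $a=m/(5h)$. Constants $C$ depend only on $f,\eta,\lambda$. The hypothesis $m\ge Ch$ lets us assume that $m$ is large and $h\le m$.

**The circuit.** In a directed acyclic graph of *gates*, call a gate *active* if none of its parents is active. Thus each gate computes NOR.

For each switch $j$, create gates $u_j,v_j,w_j,z_j$ at levels $1,2,3,4$. Include the arcs $v_j\to w_j\to z_j$, and include $u_j\to v_j$ exactly when $b_j=1$. The active gates among these are $u_j,v_j,z_j$ if $b_j=0$, and $u_j,w_j$ if $b_j=1$.

Since NOR is universal, we can add a circuit that reads the gates $z_j$ and ends in a new gate $o$. Choose it so that $o$ computes $f(b)$ when $h$ is odd and $1-f(b)$ when $h$ is even. Give the added gates levels $5,6,\dots$ in topological order, with $o$ last. All gates so far form the *head*. It has at most $L$ gates, where $L$ depends only on $f$.

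Attach a tree to $o$. The root $o$ has $\Lambda$ children, where $\Lambda$ is chosen below. Each gate at depths $1,\dots,h$ has $m$ children. Levels increase by one along each arc. The $\Lambda m^h$ leaves are at depth $h+1$, so they are active exactly when $f(b)=1$. No level exceeds $L+h+1$.

**Target counts.** If $r\le4/3$, set $(E_1,E_2,E_3,E_4)=(m,6m,12m,17m)$. Otherwise set $E_1=2qm$. Define all remaining values by
$$E_{l+1}=\lfloor r(E_l+a+q)\rfloor+1. \tag{2}$$
The sequence is increasing. For $l\le L+h+1$,
$$E_l\le r^l\big(\max\{17,2q\}m+l(a+q+1)\big)\le Bm$$
for an integer $B\ge3\lambda$ depending only on $f$ and $\lambda$. Here we used $r^l\le\lambda^{L+2}$, $l\le(L+2)h$, $ha=m/5$ and $h\le m$. Set $\Lambda=\lceil8B/\eta\rceil$.

**Agents and links.** Replace each gate by $q$ mutually nonadjacent agents. As the only exception, when $r\le4/3$ replace each $u_j$ and each $v_j$ by one agent. Replace each arc by all links between the agents of its two gates. Switch $j$ consists of the links representing $u_j\to v_j$, so it has the stated size.

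Divide the gate agents into batches of $\Lambda m$, the last possibly smaller, with the whole head in the first batch. For each batch create a *pool*, which is a clique of $Bm$ new agents. Divide the pool into $B$ blocks of size $m$. Give each block $q$ new *guards*, each adjacent to exactly that block.

Finally, join each gate agent at level $l$ to enough members of its pool to make its initial count in $G$ equal to $E_l$. A head agent has at most $q(L+\Lambda)\le m-2$ circuit neighbors. Any other gate agent has at most $q(m+1)\le E_l-2$. The number of pool links required therefore lies between $1$ and $Bm$.

The graph $G$ is connected: the head shares one pool, the tree is attached to the head, and every pool is attached to a gate. Adding switches changes only the counts in $u_j$ and $v_j$, by at most $q$. Guards have count $m+1$. Pool members have counts between $Bm$ and $(B+\Lambda)m+q$. Hence all degrees lie in $[m-1,Cm]$.

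There are $q\Lambda m^h$ leaf agents and at most $qL+2q\Lambda m^{h-1}$ other gate agents. So there are at most $2qm^{h-1}$ pools. They contain at most $2qBm^h\le(\eta/4)q\Lambda m^h$ members and have at most $2q^2Bm^{h-1}$ guards. It follows that $m^h\le K\le Cm^h$, and
$$\#\{\text{leaf agents}\}\ge(1-\eta/2)K,\qquad \#\{\text{guards and non-leaf gate agents}\}\le CK/m. \tag{3}$$

**Lemma 3** *In $G_b$, each leaf agent or pool member $k$ has an associated shielding set $J$ with $|J|\le Ch$. If $k$ is a leaf agent and $f(b)=1$, then $k\in J$. Otherwise $k\in\partial J$.*

**Proof of Lemma 3** Since $r(m+1+a)<Bm$, Lemma 2 shows that the guards of a pool shield all its members. For a pool member, take $J$ to be these guards.

For a leaf agent, let $P$ consist of the head and the path from $o$ to its leaf. Let $J$ contain the agents of the active gates of $P$, together with all guards of their pools. Then $J$ is independent and $|J|\le Ch$. If the leaf is active, $k\in J$. If not, its parent is active, so $k\in\partial J$. All pool members in $\partial J$ are shielded by their guards.

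Every other agent in $\partial J$ belongs to an inactive gate $g$. This gate has an active parent in $P$. That is immediate if $g$ is a child of an active gate of $P$. Otherwise $g$ is a parent of such a gate. Since $P$ is closed under taking parents, $g$ and all its parents lie in $P$, and one of those parents is active.

Lemma 2 and (2) now show that the agents of $g$ are shielded, except when $r\le4/3$ and $g\in\{v_j,w_j,z_j\}$. We check these cases directly, using $q=2$ and $a\le m/5$.

*Case $g=z_j$.* The two agents of $w_j$ lie in $J$, and $\frac43(12m+a)<17m$. Lemma 2 applies.

*Case $g=v_j$.* The link is present, and the agents of $u_j$ and $w_j$ lie in $J$. It suffices to show that
$$6m+1+(s-m-1-a)_++2(s-12m-a)_+-\tfrac43s>0.$$
This function is piecewise linear, initially decreasing and eventually increasing. Its minimum is therefore at a breakpoint. Its values there are $6m+1-\frac43(m+1+a)$ and $m-\frac43a$, both positive.

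*Case $g=w_j$.* The link is absent, and the agents of $v_j$ and $z_j$ lie in $J$. The corresponding function is
$$12m+(s-6m-a)_++2(s-17m-a)_+-\tfrac43s.$$
Its values at the breakpoints are $4m-\frac43a>0$ and $\frac13m-\frac43a\ge m/15$. ∎

**Proof of Theorem 1** Each set in Lemma 3 has $|\partial J|\le Chm$. Since $a=m/(5h)$, the conclusions of Lemma 1 fail for it with probability at most $p=\min\{1,Ch^2\varepsilon\}$. We use this bound separately for each agent, so no union bound over the network is needed.

Suppose $f(b)=1$. For every leaf agent $k$ and every $i\ne i^*$, the condition on $T$ gives
$$\mathbb En_i^k(T)\ge(1-p)\big(c_i\log T-(B+1)m\big)\ge(1-p)(1-\eta/2)c_i\log T.$$
Sum over leaf agents using (3), multiply by $\Delta_i$, and sum over $i$. This gives the lower bound.

Suppose $f(b)=0$. After round $N$, any agent takes at most $rc_i\log T$ unwasted samples of $i$ by time $T$. A leaf agent or pool member takes none, except with probability at most $p$. Each agent also takes one initial sample of $i$ and, in expectation, at most $\varepsilon\le1$ wasted samples. By (3),
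$$\sum_k\mathbb En_i^k(T)\le2K+\big(CK/m+pK\big)rc_i\log T.$$
Since $c_i\log T\ge m$, the upper bound follows. ∎

## B Proof of Proposition 1

Fix one agent in an arbitrary environment. Its successive observations of option $i$ can be represented as an initial segment of an i.i.d. sequence. Let $\bar X_{i,n}$ be the average of the first $n$ terms. Throughout, $\delta\in(0,1/2]$. The symbol $\Pi$ denotes a quantity bounded by $(H/\delta)^{O(1)}$ with an absolute exponent, and $\gamma>0$ denotes an absolute constant.

**Lemma 4 (From Fixed Times to All Times)** *Suppose $M\ge1$, $0<\zeta\le\delta$, and*
$$\mathbb P\big(N_i(t)<(1-\delta/2)c_i\log t\big)\le Mt^{-\zeta}$$
*for all $t\ge N$ and $i\ne i^*$. Then for every $t_1\ge1$,*
$$\mathbb P\big(N_i(t)<(1-\delta)c_i\log t\text{ for some }i\ne i^*,\ t\ge\max\{t_1,N\}\big)\le4NM\zeta^{-1}t_1^{-\zeta}.$$

**Proof of Lemma 4** If $t_1<4^{1/\delta}$, the right side exceeds one. Otherwise apply the hypothesis at the times $\tau_j=2^j\lceil\max\{t_1,N\}\rceil$, $j\ge0$. For $t\in[\tau_j,2\tau_j]$ we have $N_i(t)\ge N_i(\tau_j)$ and $(1-\delta)\log t\le(1-\delta/2)\log\tau_j$. Sum over $i$ and $j$, using $1-2^{-\zeta}\ge\zeta/2$. ∎

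The next lemma is the change of measure of [9], applied with the environment held fixed.

**Lemma 5** *Let rewards be Gaussian and $i\ne i^*$. Obtain $\mu'$ from $\mu$ by raising $\mu_i$ by $\Delta'=(1+\delta/4)\Delta_i$. For every policy and every $t\ge N$ with $c_i^0\log t\le t/2$,*
$$\mathbb P_\mu\big(N_i(t)<(1-\delta)c_i^0\log t\big)\le2t^{-\delta/4}U_{\mu'}(t)+t^{-\delta^2/64}.$$

**Proof of Lemma 5** Call the event $F$, and put $n_t=(1-\delta)c_i^0\log t$. Under $\mu'$ option $i$ is optimal, so $F$ entails more than $t/2$ suboptimal samples. Hence $\mathbb P_{\mu'}(F)\le2U_{\mu'}(t)/t$.

The log-likelihood ratio of $\mu$ to $\mu'$ after $t$ rounds is $\mathcal L_{N_i(t)}$, where
$$\mathcal L_n=\frac{n\Delta'^2}{2\sigma_i^2}-\frac{\Delta'}{\sigma_i^2}\,n(\bar X_{i,n}-\mu_i).$$
For $n\le n_t$, the first term is at most $(1-\delta/2)\log t$. Under $\mu$, the second term is a centered Gaussian random walk with variance at most $2\log t$. By the maximal inequality, its maximum over $n\le n_t$ exceeds $(\delta/4)\log t$ with probability at most $t^{-\delta^2/64}$. On the rest of $F$, the likelihood ratio is at most $t^{1-\delta/4}$. ∎

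**Lemma 6 (Frugality)** *Consider UCB, or Thompson sampling with Gaussian rewards, in an environment of size $m$. The expected number of rounds $t+1>N$ in which the agent samples a suboptimal $i$ with $N_i(t)>(1+\delta)c_i^\xi\log t$ is at most $\Pi e^{-\gamma\delta^2m/\bar c}$.*

**Proof of Lemma 6** Put $g=\delta\Delta_{\min}/20$ and $\theta=g^2/(2\sigma_{\max}^2)\ge\delta^2/(400\bar c)$. Note that $\sum_{n\ge m}e^{-\theta n}\le\Pi e^{-\theta m}$.

The agent samples $i$ at most once at each value of $N_i$. The expected number of its samples of $i$ taken when $\widehat\mu_i>\mu_i+g$ is therefore at most
$$\sum_{n\ge m}\mathbb P(\bar X_{i,n}>\mu_i+g)\le\sum_{n\ge m}e^{-\theta n}.$$
It remains to count the rounds in question with $\widehat\mu_i\le\mu_i+g$.

*UCB.* The bonus of $i$ is at most $\Delta_i/\sqrt{1+\delta}\le\Delta_i-2g$. Sampling $i$ thus requires $Q_{i^*}(t)\le\mu_{i^*}-g$. By the sub-Gaussian tail bound and a union over the value of $N_{i^*}(t)$, this has probability at most $t^{-(\xi+1)}\sum_{n\ge m}e^{-\theta n}$. Sum over $t$.

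*Thompson sampling.* Given the past, the probability that $\vartheta_i>\mu_{i^*}-g$ in such a round is at most
$$\exp\big(-(1-\delta/5)N_i(t)/c_i^0\big)\le t^{-1-\delta/5}e^{-\delta m/(5c_i^0)}.$$
Here we used $N_i(t)\ge m$, $N_i(t)>(1+\delta)c_i^0\log t$, and $(1-2\delta/5)(1+\delta)\ge1+\delta/5$. The sum over $t$ has the required form.

In every remaining round, all the draws $\vartheta_j$ are at most $\mu_{i^*}-g$. We count these rounds by the comparison of [1]. Let $p_t$ be the conditional probability that $\vartheta_{i^*}>\mu_{i^*}-g$. The draws are conditionally independent. So the conditional probability that all are at most $\mu_{i^*}-g$ is at most $1/p_t-1$ times that of sampling $i^*$.

The agent samples $i^*$ at most once at each value of $N_{i^*}$. The expected count is therefore at most
$$\sum_{n\ge m}\mathbb E\,\frac{\Phi(-Y_n)}{\Phi(Y_n)},\qquad Y_n\sim\mathcal N(a_n,1),\quad a_n=g\sqrt n/\sigma_{i^*},$$
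where $\Phi$ is the standard normal distribution function, with density $\phi$.

On $\{Y_n\ge0\}$ the ratio is at most $e^{-Y_n^2/2}$, whose mean is at most $e^{-a_n^2/4}$. On $\{Y_n<0\}$ use $\Phi(-y)\ge\phi(y)/(1+y)$ for $y\ge0$. This part contributes at most
$$\int_0^\infty\frac{1+y}{\phi(y)}\phi(y+a_n)\,dy=e^{-a_n^2/2}\big(a_n^{-1}+a_n^{-2}\big).$$
Since $a_n^2\ge2\theta n$, the sum is at most $\Pi e^{-\theta m/2}$. ∎

Take $\delta=1/2$ and $m=1$ in Lemma 6. For both rules, in every environment, this gives
$$\mathbb E[\text{number of suboptimal samples in }t\text{ rounds}]\le H^{O(1)}\log t,\qquad t\ge N. \tag{4}$$

**Lemma 7 (Caution)** *For the rules in Lemma 6, in every environment and for all $t\ge N$ and $i\ne i^*$,*
$$\mathbb P\big(N_i(t)<(1-\delta)c_i^\xi\log t\big)\le\Pi\,t^{-\gamma\delta^2}.$$

**Proof of Lemma 7** We may assume $t^{\delta^2}\ge(H/\delta)^{A_0}$ for a large absolute constant $A_0$. Otherwise the bound is trivial. Factors of $\log t$ below are absorbed using $\log t\le t^\zeta/\zeta$, with $\zeta$ a small multiple of $\delta^2$.

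For Thompson sampling, apply Lemma 5. The parameter $H$ of the instance $\mu'$ is at most $\Pi$, so (4) gives $U_{\mu'}(t)\le\Pi\log t$.

For UCB, keep $g$ and $\theta$ from Lemma 6. By (4) and Markov's inequality, the agent takes fewer than $t/8$ suboptimal samples in $t$ rounds, except with probability $\Pi(\log t)/t$. It then samples $i^*$ in some round $\tau+1$ with $t/2\le\tau<t$, and $N_{i^*}(\tau)\ge t/4$. The bonus of $i^*$ at time $\tau$ is at most $g$. Hence $Q_{i^*}(\tau)\le\mu_{i^*}+2g$, except with further probability $\sum_{n\ge t/4}e^{-\theta n}\le\Pi/t$.

Suppose also that $N_i(t)<(1-\delta)c_i^\xi\log t$. Put $n=N_i(\tau)$ and $\beta_n=\sigma_i\sqrt{2(\xi+1)\log t/n}$. Then $\Delta_i\le\sqrt{1-\delta}\,\beta_n$, so
$$\Delta_i+2g\le(1-2\delta/5)\beta_n.$$
The bonus of $i$ at time $\tau$ is at least $(1-\delta/5)\beta_n$. Therefore $Q_i(\tau)\le Q_{i^*}(\tau)$ forces $\bar X_{i,n}-\mu_i\le-\delta\beta_n/5$. For each fixed $n$, this has probability at most $t^{-(\xi+1)\delta^2/25}$. A union over $n<c_i^\xi\log t$ completes the proof. ∎

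**Proof of Proposition 1** For part 1, frugality is Lemma 6. For caution, note that $N_i(t)\ge m\ge c_i^\xi\log t$ whenever $N\le t\le e^{m/\bar c}$. For later times, apply Lemma 7 with $\delta/2$, and then Lemma 4 with $t_1=e^{m/\bar c}$.

For part 2, consistency and Lemma 5 with $\delta/2$ give the hypothesis of Lemma 4. The constants $M$ and $\zeta$ do not depend on the environment. Take $t_1=\exp(m/\max_ic_i^0)$ and argue in the same way. ∎

## C Proof of Theorem 2

Fix $i\ne i^*$ and $\delta\in(0,1/2]$, and put $s=c_i\log T$. Call a sample of $i$ in rounds $N+1,\dots,T$ *ordinary* if the agent held at most $(1+\delta)rs$ observations of $i$ beforehand. On a fixed graph, all other samples of $i$ have expected number $o(\log T)$.

**Bounds on $\kappa$.** The group has taken at least as many samples as any one agent has observed. Hence $\kappa(G)\ge1$.

For the upper bound, consider the agents that take an ordinary sample. Select one whose last ordinary sample is latest. The agents under consideration in its closed neighborhood take at most $(1+\delta)rs+K$ ordinary samples in total. Indeed, the selected agent had already seen all of them, except those taken in that last round.

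Remove this closed neighborhood and repeat. The selected agents form an independent set. So there are at most $\alpha(G)\big((1+\delta)rs+K\big)$ ordinary samples. Taking expectations, summing over options and letting $\delta\to0$ gives $\kappa(G)\le r\alpha(G)$.

If $G\subseteq G'$, then $\kappa(G')\le r\alpha(G')\le r\alpha(G)$. This proves the upper bound on $\mathcal B$.

**Lower bound on $\mathcal B$.** Fix $G$ and a maximum independent set $I$. Let $G_M$ consist of $M$ disjoint copies of $G$, so $\kappa(G_M)=M\kappa(G)$. Let $W$ be the set of agents outside the copies of $I$. Obtain $G_M'$ by adding links that make $W$ a clique.

In $G_M'$, consider the last ordinary sample by a member of $W$, if there is one. That member has seen all earlier samples by $W$. Hence
$$\mathbb E\sum_{k\in W}n_i^k(T)\le(1+\delta)rs+o(\log T).$$
Each of the $M\alpha(G)$ agents outside $W$ has at least $(1-\delta-o(1))s$ observations in expectation. All its neighbors lie in $W$, and each sample by $W$ is seen by at most $\alpha(G)$ of these agents. Therefore
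$$\mathbb E\sum_{k\notin W}n_i^k(T)\ge\alpha(G)\big(M(1-\delta)-(1+\delta)r\big)s-o(\log T).$$
It follows that $\kappa(G_M')\ge(M-r)\alpha(G)$, and so
$$\mathcal B\ge\Big(1-\frac rM\Big)\frac{\alpha(G)}{\kappa(G)}.$$
Let $M\to\infty$. When $r=1$ the two bounds on $\mathcal B$ coincide. Since then $\kappa\le\alpha$, we have $\mathcal B=1$ exactly when $\kappa(G)=\alpha(G)$ for every $G$.

**A protocol with $\mathcal B=1$.** Take $c=c^\xi$. On each connected graph fix a maximum independent set $I$. Agents in $I$ run UCB on their own samples only. The other agents run UCB on all their observations, so they satisfy Definition 4 with $r=1$ by Lemmas 6 and 7.

Each $k\notin I$ has a neighbor $j\in I$. By Lemmas 4 and 7, the event
$$F=\{n_i^j(t)\ge(1-\delta)c_i\log t\text{ for all }t\ge t_1\}$$
has probability tending to one as $t_1\to\infty$. On $F$, if $t\ge t_1$ and $N_i^k(t)\le(1+\delta)c_i\log t$, then $n_i^k(t)\le2\delta c_i\log t$. Together with Lemma 6, this gives
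$$\limsup_{T\to\infty}\mathbb En_i^k(T)/s\le2\delta+2\,\mathbb P(F^c).$$
Letting $t_1\to\infty$ and $\delta\to0$ shows that $Z=\sum_{k\notin I}n_i^k(T)$ has mean $o(\log T)$.

For $j\in I$, Lemma 7 applied to its own samples gives the first condition of Definition 4. The number of samples counted in the second condition is at most
$$1+Z+\big(n_i^j(T)-(1+\delta)s\big)_+,$$
which has mean $o(\log T)$ by Lemma 6. The protocol is thus asymptotically $(c^\xi,1)$-self-interested.

Each agent in $I$ incurs the full single-agent regret, so $\kappa(G)\ge\alpha(G)$. Together with the upper bound, this gives $\kappa(G)=\alpha(G)$ for every $G$, and hence $\mathcal B=1$. ∎
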